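\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\cls}[1]{\mathit{#1}}
\newcommand{\BR}[1]{\mathit{#1}_{\mathit{BR}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\exit}{\mathit{exit}}
\newcommand{\acc}{\mathit{acc}}

\title{Weak Acyclicity in Mixed Strategies Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Simon used schedulers to classify weakly acyclic games. We determine how hard it is to place the mixed extension of a finite game, given by a table of rational payoffs, in each of their classes. Weak acyclicity is undecidable, and in fact $\Pi^0_2$-complete, already for a fixed (large) number of players with two strategies each. No algorithm can even separate the weakly acyclic games from those in which, from some pure joint strategy, no improvement path reaches an approximate equilibrium. The finite best response property and the four classes defined by best response schedulers are decidable for two players and $\Pi^1_1$-complete for three. Weak acyclicity under best responses is decidable for two players, undecidable for three and $\Pi^1_1$-complete for four. The remaining classes are trivial. The games in our reductions are not generic.
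\end{abstract}

\section{Introduction}

\subsection{Background}

A game is \emph{weakly acyclic} \cite{You93,Mil96} if, wherever the players start, they can arrive at a Nash equilibrium by switching to better responses one at a time. This is the least one needs if such switches are to explain equilibrium play. At the other extreme is the finite improvement property of \cite{MS96}, which asks that all sequences of switches terminate. Apt and Simon \cite{AS15} filled in the range between the two by means of \emph{schedulers}. A scheduler decides who moves next but has no control over the move itself.

For finite games played in pure strategies all these notions are properties of a finite graph. They can be certified by potentials \cite{AS15,Mil26}, and the number of joint strategies bounds the length of a shortest path to an equilibrium. Questions of this kind become PSPACE-complete for succinctly described games \cite{FP08,MS09}, but they remain decidable.

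Many finite games, however, have no pure Nash equilibrium. So it is natural to classify their mixed extensions, in which an equilibrium always exists. For games with a continuum of strategies, sufficient conditions for reaching or approaching an equilibrium by improvements are given in \cite{DM06,Kuk17}. For mixed extensions, \cite{YAPY24} proved that an equilibrium can always be reached if the players who are not best responding may switch together, and to arbitrary strategies, including worse ones. We ask when it can be reached by unilateral improvements.

There is reason to expect an effective answer. Expected payoffs are polynomials, so by Tarski's theorem every first-order question about equilibria, or about improvement paths of a given length, is decidable.

\subsection{Our work}

We show that there is no effective answer, and we find the exact degree of each of the twelve classes of \cite{AS15}. In the following summary the input is a finite game with rational payoffs and the question concerns its mixed extension.

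\begin{itemize}
\item Weak acyclicity is $\Pi^0_2$-complete, even for a fixed number of players with two strategies each (Theorem~\ref{thm:wa}). Undecidability persists if, in the negative instances, some pure joint strategy is promised to lead to no $\varepsilon$-equilibrium, for a fixed $\varepsilon>0$ (Theorem~\ref{thm:gap}).

\item The finite best response property and the existence of a best response scheduler of any of the four kinds are $\Pi^1_1$-complete for three or more players (Theorem~\ref{thm:sched}). So they lie outside the arithmetical hierarchy. For two players they are decidable.

\item Weak acyclicity under best responses is decidable for two players, undecidable for three, and $\Pi^1_1$-complete for four or more (Theorem~\ref{thm:brwa}).
\end{itemize}

Consequently these classes cannot be characterized by finitely described potentials that an algorithm can check. Further, no computable function bounds the number of improvements needed to reach an equilibrium in a weakly acyclic mixed extension. Our reductions use specially chosen payoffs, and we make no claim about generic games.

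The first result needs different ideas from the other two. Best responses can test exact equalities. Better responses cannot, since they are defined by strict inequalities. Moreover, an improving player may stop anywhere, and a player who could punish a wrong move is never obliged to do so. We therefore store only one-sided bounds on the simulated data, so that a wrong move can lose information but cannot falsify it. A separate four player game keeps the play away from all equilibria until the simulation succeeds.

The closest earlier result we know of is the Turing completeness of the replicator dynamics \cite{AFP23}. It concerns the trajectories of one differential equation, whereas we have to control all improvement paths at once. Several of our ingredients are known. Polynomial equations were encoded in three player games in \cite{Dat03}. Our three players pass the turn as in the token ring of \cite{Dij74} and the matching pennies game of \cite{Jor93}. Representing counters by powers of $1/2$ is usual for hybrid systems, see, e.g., \cite{HKPV98}. For the link between unbounded choice and $\Pi^1_1$-complete termination problems see \cite{AP86}.

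\section{Preliminaries}
\label{sec:prelim}

Let $G$ be a finite game with the players $N=\{1,\dots,n\}$, where $n\ge2$. When $G$ is the input of an algorithm, it is given by a table of rational payoffs. In the \bfe{mixed extension} of $G$ each player chooses a probability distribution over his pure strategies and receives his expected payoff $p_i$. We denote the set of joint mixed strategies by $X$. From now on strategies are mixed unless we call them pure.

A joint strategy is a \bfe{Nash equilibrium} if each player is best responding in it, and an \bfe{$\varepsilon$-equilibrium} if nobody can gain more than $\varepsilon$ by deviating. An \bfe{improvement step} of player $i$ leads from $x$ to some $x'=(x'_i,x_{-i})$ with $p_i(x')>p_i(x)$. It is a \bfe{BR-step} if in addition $x'_i$ is a best response to $x_{-i}$. An \bfe{improvement path} is a maximal sequence of improvement steps, and a \bfe{BR-path} is a maximal sequence of BR-steps. Such a path is finite precisely when it arrives at a Nash equilibrium.

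The class $\cls{FIP}$ consists of the games in which all improvement paths are finite. The class $\cls{WA}$ of \bfe{weakly acyclic} games consists of those in which a finite improvement path starts at every joint strategy. With BR-paths in place of improvement paths we get the classes $\cls{FBRP}$ and $\cls{BRWA}$.

We rely on the following classical results. By a \bfe{tree} we mean a primitive recursive, prefix closed set of finite sequences of positive integers. Completeness refers to many-one reductions, and $M_e$ is the $e$th Turing machine.

\begin{description}
\item[(F1)] The first-order theory of the ordered field $\R$ is decidable, and one can compute a cylindrical decomposition adapted to finitely many semialgebraic sets defined over $\mathbb{Q}$ \cite{BPR06}.

\item[(F2)] From an index of a recursively enumerable set $A\subseteq\N^k$ one can compute a system of equations of degree at most two, with integer coefficients, whose solutions in natural numbers project onto $A$ \cite{Mat93}.

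\item[(F3)] It is undecidable whether $M_e$ halts on the input $0$. Whether $M_e$ halts on all inputs is $\Pi^0_2$-complete. Whether a tree has no infinite branch is $\Pi^1_1$-complete \cite{Rog67}.

\item[(F4)] Turing machines can be simulated by counter machines. An instruction of such a machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not \cite{Min67}.
\end{description}

\section{Schedulers}
\label{sec:schedulers}

The following notions are taken from \cite{AS15}. A \bfe{scheduler} receives the history of the play and, unless the current joint strategy is a Nash equilibrium, names a player who is not best responding. It is \bfe{state-based} if it looks only at the current joint strategy, \bfe{set-based} if it looks only at the set of players who are not best responding, and \bfe{local} if it names the first such player in a fixed order. A path \bfe{respects} a scheduler if each step is taken by the named player.

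A game is in $\cls{Sched}$ if, for some scheduler, all improvement paths that respect it are finite. Restricting the kind of scheduler yields $\cls{State}$, $\cls{Set}$ and $\cls{Local}$. The subscript $\cls{BR}$ indicates that only BR-paths are considered. Thus
\[
\begin{array}{ccccccccccc}
\cls{FIP}&\subseteq&\cls{Local}&\subseteq&\cls{Set}&\subseteq&\cls{State}&\subseteq&\cls{Sched}&\subseteq&\cls{WA},\\
\cls{FBRP}&\subseteq&\BR{Local}&\subseteq&\BR{Set}&\subseteq&\BR{State}&\subseteq&\BR{Sched}&\subseteq&\cls{BRWA}.
\end{array}
\]
For mixed extensions most of the first row collapses.

\begin{proposition}\label{prop:trivial}
A mixed extension is in $\cls{FIP}$, $\cls{Local}$, $\cls{Set}$, $\cls{State}$ or $\cls{Sched}$ iff all its joint strategies are Nash equilibria.
\end{proposition}

\begin{proof}
Start outside the Nash equilibria and let each named player move halfway to a best response. After his step he is still not best responding, so the path is infinite. The converse is clear.
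\end{proof}

\begin{proposition}\label{prop:upper}
For each class in the second row, membership of a mixed extension is a $\Pi^1_1$ property. It is decidable for two player games and for games in which each player has two pure strategies.
\end{proposition}

\begin{proof}
Call a nonempty set $Z\subseteq X$ a \emph{trap} if it contains no Nash equilibrium and, in each $x\in Z$, every player who is not best responding has a BR-step into $Z$. If there is a trap, the game is not in $\BR{Sched}$.

Suppose there is none. As in \cite{AS15}, give rank $0$ to the Nash equilibria. By transfinite induction give rank $\lambda$ to each unranked $x$ in which some player is not best responding and all his BR-steps lead to ranks below $\lambda$. The joint strategies that never get a rank would form a trap, so there are none. Naming such a player in each $x$ shows that the game is in $\BR{State}$.

So $\BR{State}$ and $\BR{Sched}$ both consist of the games without a trap. Every trap contains a countable trap, so the existence of a trap is a $\Sigma^1_1$ statement. So is the existence of an infinite BR-path, and of one that respects a given set-based scheduler. There are only finitely many such schedulers. Finally, $\cls{BRWA}$ says that for every $x\in X$ there is an $L$ such that a BR-path of length $L$ starts at $x$, and by (F1) the condition on $x$ and $L$ is arithmetical. This proves the first statement.

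With two players, after one BR-step at most one player is not best responding. So, as noted in \cite{AS15}, the scheduler has no influence, and the first five classes coincide. Let the \emph{type} of a strategy consist of its support and the set of the opponent's pure best responses to it. Whether a change of strategy is a BR-step depends only on the types involved, and by (F1) we can list the types that occur. So $\cls{FBRP}$ and $\cls{BRWA}$ can be read off a finite graph on pairs of types.

With two pure strategies per player, each BR-step is to a pure strategy. So at most $3^n$ joint strategies can be reached from a given one. Hence it suffices to consider traps, cycles and paths of size at most $3^n$, and (F1) applies.
\end{proof}

\section{Three player games}
\label{sec:three}

With a third player the upper bound of Proposition~\ref{prop:upper} is attained.

\begin{theorem}\label{thm:sched}
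Fix $n\ge3$ and one of the classes $\cls{FBRP}$, $\BR{Local}$, $\BR{Set}$, $\BR{State}$, $\BR{Sched}$. Deciding whether the mixed extension of an $n$ player game is in this class is $\Pi^1_1$-complete.
\end{theorem}

A \bfe{loop} is a finite set $\Phi$ of functions $\varphi(v,v')$ on $\R^d\times\R^d$, with rational coefficients, that are affine in $v$ and affine in $v'$. A \bfe{chain} of $\Phi$ is a sequence of nonnegative vectors $v^0,v^1,\dots$ such that $\varphi(v^k,v^{k+1})\le0$ for all $\varphi\in\Phi$ and all $k$. An equation can be imposed by two inequalities.

\begin{lemma}\label{lem:loop}
From a tree $T$ one can compute a loop that has an infinite chain iff $T$ has an infinite branch.
\end{lemma}

\begin{proof}
Code finite sequences by natural numbers. By (F2) there is a system $P(a,b,c)=0$, where $c$ is a vector, that for $a,b\in\N$ is solvable in natural numbers iff $b$ codes a child in $T$ of the node coded by $a$. Define a relation $R$ on the pairs $(a,u)$, where $a$ is a nonnegative real and $u$ is a nonnegative real vector, by allowing two kinds of steps:
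\begin{itemize}
\item subtract $1$ from a coordinate of $u$ that is at least $1$;
\item pass from $(a,0)$ to $(b,(b,c))$, where $P(a,b,c)=0$.
\end{itemize}
An infinite $R$-sequence has infinitely many steps of the second kind. After each of them $(b,c)$ is counted down to exactly $0$, so it consists of natural numbers. Hence an infinite $R$-sequence yields an infinite branch of $T$. The converse is clear.

Now rewrite the definition of $R$ using auxiliary real variables. Replace each inequality $p\ge0$ by $p=s^2$, conjunctions by sums of squares and disjunctions by products, and name all intermediate products. We get a system $Q(w)=0$ of degree at most two, and two blocks $\mathrm{in}(w)$ and $\mathrm{out}(w)$ of its variables, such that
\[
R=\{(\mathrm{in}(w),\mathrm{out}(w)) \mid Q(w)=0\}.
\]
Choose $\tilde Q$ affine in each of its two arguments, with $\tilde Q(w,w)=Q(w)$. For $v=(w_1,w_2)$ and $v'=(w'_1,w'_2)$ impose
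\[
w'_1=w_2,\qquad \tilde Q(w_2,w'_1)=0,\qquad \mathrm{in}(w_2)=\mathrm{out}(w_1).
\]
The infinite sequences that satisfy these conditions are those of the form $v^k=(w^k,w^{k+1})$ with $Q(w^{k+1})=0$ and $\mathrm{in}(w^{k+1})=\mathrm{out}(w^k)$. So one exists iff an infinite $R$-sequence exists. Finally, write each variable as a difference of two nonnegative ones.
\end{proof}

Let $D=\{0,\dots,d\}$. A probability vector $r$ on $D$ with $r_0>0$ \bfe{represents} the vector $v=(r_1/r_0,\dots,r_d/r_0)$. Every nonnegative vector is represented. The expression $r_0r'_0\,\varphi(v,v')$ is a bilinear form in $r$ and $r'$. We denote it by $\hat\varphi(r,r')$, and its coefficient at $r_sr'_{s'}$ by $\hat\varphi(s,s')$.

Arrange three players in a cycle and write $i^-$ and $i^+$ for the predecessor and the successor of $i$. A pure strategy of player $i$ consists of a \bfe{phase} and a \bfe{symbol}. His phase is one of the two elements of $\mathbb{Z}_6$ that are congruent to $i$ modulo $3$. It is \bfe{right} if it equals the phase of $i^-$ plus $1$, and \bfe{wrong} otherwise. Player $i$ is \bfe{on duty} if the phase of $i^-$ equals the phase of $i^+$ plus $1$.

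Suppose the phases are pure. The three differences between a player's phase and that of his predecessor lie in $\{1,4\}$ and add up to $0$ in $\mathbb{Z}_6$. So either one phase is wrong or all three are. In the first case the phases are $k-2,k-1,k$ for some $k$. The wrong one is $k-2$, and the players on duty are those with the phases $k-2$ and $k$. Correcting the wrong phase increases $k$ by one.

In this section and the next, the payoff of a player is a \emph{phase term}, which does not depend on his symbol, plus a \emph{symbol term}, which does not depend on his phase. So his best responses are the strategies that use only best phases and best symbols.

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
We can assume $n=3$, since further players can be given constant payoffs and no influence. Take a loop $\Phi$ and add the zero function to it. The symbols are the elements of $D$ and of $\Phi$. We call the latter \emph{checks}. Let $s^-$ and $s^+$ be the symbols of $i^-$ and $i^+$.

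The phase term of player $i$ is $1$ if his phase is right and $s^-=0$, and is $0$ otherwise. His symbol term is $0$ for each symbol in $D$. For a check $\varphi$ it is
\[
\begin{cases}
1&\text{if $s^-$ or $s^+$ is a check,}\\
\hat\varphi(s^+,s^-)&\text{if $s^-,s^+\in D$ and $i$ is on duty,}\\
0&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:loop}, (F3) and Proposition~\ref{prop:upper}, it suffices to prove two claims.

\begin{claim}
If $\Phi$ has an infinite chain, then the mixed extension is not in $\BR{Sched}$.
\end{claim}

Let $r^0,r^1,\dots$ represent the chain. Consider the joint strategy in which the phases are $k-2,k-1,k$ and the symbols have the distributions $r^{k-2},r^{k-1},r^k$. For a player on duty a check $\varphi$ pays $\hat\varphi(r^{k-2},r^{k-1})$ or $\hat\varphi(r^{k-1},r^k)$, which is at most $0$. For the third player it pays $0$. So the symbols in $D$ are best for everybody.

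Since $r^k_0>0$, the player with the phase $k-2$ is not best responding, and he is the only such player. He has a BR-step to the phase $k+1$ and the distribution $r^{k+1}$. We get an infinite BR-path that respects every scheduler.

\begin{claim}
If the mixed extension is not in $\cls{FBRP}$, then $\Phi$ has an infinite chain.
\end{claim}

Take an infinite BR-path. Call a player \emph{alarmed} if he uses checks with positive probability. The best symbols of an opponent of an alarmed player are all checks, because the zero check pays him a positive amount.

Suppose two players are alarmed at some moment. Then each later step is to a strategy that uses only checks. Some two players move infinitely often, and one of them is the predecessor of the other. Once both use only checks, the successor has the phase term $0$ for both phases and the best possible symbol term $1$. He cannot move again, which is a contradiction.

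Nobody takes two BR-steps in a row. So if a step made its mover alarmed, two players would be alarmed after the next step. Hence no step does so. In particular the opponents of the first mover were not alarmed, and after the first step only symbols from $D$ are used.

These symbols all pay $0$, so each later step increases the phase term. Thus the mover strictly prefers one phase and adopts it with probability $1$. His preference depends only on his predecessor, who must therefore move before he moves again. It follows that all three players move infinitely often, and eventually all phases are pure.

After one more step some phase is right, so exactly one is wrong. From then on the players correct their phases in turn. Let $r^k$ be the successive symbol distributions they choose. The player who chooses $r^{k+1}$ gains by changing his phase, so $r^k_0>0$. He is on duty and the symbols in $D$ are best for him, so $\hat\varphi(r^{k-1},r^k)\le0$ for all $\varphi\in\Phi$. Hence the vectors $r^k$ represent an infinite chain.
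\end{proof}

\section{BR-weakly acyclic games}
\label{sec:brwa}

In the last construction a faulty step ends the play. For $\cls{BRWA}$ the players are trying to end the play, so a faulty step must restart the computation instead.

\begin{lemma}\label{lem:brwa}
Let $\Psi$ be a finite set of real polynomials of degree at most two in $u=(u_1,\dots,u_l)$. One can construct a three player game, whose payoffs are integer affine functions of the coefficients of $\Psi$, such that its mixed extension is in $\cls{BRWA}$ iff some $u\in\N^l$ satisfies $\psi(u)\le0$ for all $\psi\in\Psi$.
\end{lemma}

\begin{proof}
Let $v$ have the coordinates $u_j,\sigma_j,\tau_j,m_{ij}$, for $1\le i,j\le l$, and one more coordinate $a$. Regard each $\psi$ as an affine function of $v$ by writing $m_{ij}$ for $u_iu_j$. Consider the conditions
\begin{gather*}
\tau'_j=\sigma_j,\qquad \sigma_j(1-\tau'_j)=0,\qquad \sigma'_j\le1,\\
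u'_j=u_j+\sigma_j,\qquad m'_{ij}=u'_i(u_j+\sigma_j),\qquad a'\,\psi(v)\le0\quad(\psi\in\Psi).
\end{gather*}
Let $\hat\Phi$ consist of the corresponding bilinear forms and of the form $2\chi(r')\sum_s r_s$, where $\chi(r')=r'_a-r'_0$. For probability vectors on $D$ write $r\rhd r'$ if all forms in $\hat\Phi$ are nonpositive at $(r,r')$. Let $o$ be the vector concentrated on the symbol $0$. It represents $v=0$, and $o\rhd o$. Call $r$ \emph{valid} if $o\rhd\dots\rhd r$.

If $r\rhd r'$ and $r_0>0$, then $r'_0>0$. Indeed, $r'_0=0$ would force the coordinates of $r'$ for $\tau,\sigma,u,m$ and $a$ to vanish, in this order. So a valid vector represents some $v$.

In each step the first two conditions give $\sigma_j\in\{0,1\}$. Hence in a valid vector $u\in\N^l$ and $m_{ij}=u_iu_j$. Every $u\in\N^l$ occurs in this way, and a step can set $a'=1$ exactly when $u$ solves $\Psi$. Therefore
\begin{equation}\label{eq:valid}
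\text{$\Psi$ has a solution in $\N^l$ iff $\chi(r)=0$ for some valid $r$.}
\end{equation}

The symbols of the game are the elements of $D$, the checks $\hat\varphi\in\hat\Phi$, and a symbol $\exit$. A check played by an opponent is now \emph{read as the symbol $0$}. Let $s^-$ and $s^+$ be the symbols of $i^-$ and $i^+$, read in this way. To be on duty we now also require that neither of them is $\exit$.

The phase term of player $i$ is $1$ if his phase is right and $s^-\ne\exit$, and is $0$ otherwise. The symbols in $D$ pay $0$. A check $\hat\varphi$ pays $\hat\varphi(s^+,s^-)$ if $i$ is on duty, and $0$ otherwise. The symbol $\exit$ pays $1$ if $s^-=\exit$, the coefficient of $\chi$ at $s^-$ if $i$ is on duty, and $-1$ otherwise.

\smallskip
\emph{Suppose $\Psi$ has no solution.} Start with the phases $0,1,2$ and all symbols equal to $0$. We show that along each BR-path the following holds, where $r^{k-1}$ and $r^k$ are the symbol distributions, as read, of the players with the phases $k-1$ and $k$:
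\begin{quote}
nobody uses $\exit$; the phases are $k-2,k-1,k$; the player with the phase $k$ is best responding; and if $r^{k-1}\rhd r^k$, then $r^k$ is valid.
\end{quote}
This is true initially. Whenever it is true, the player with the phase $k-1$ is best responding as well, since he is not on duty. The player with the phase $k-2$ is not, so he takes the next step, and he adopts the phase $k+1$.

If $\exit$ were a best symbol for him, then $\chi(r^k)\ge0$ and $\chi(r^k)\ge2\chi(r^k)$, so $\chi(r^k)=0$. No check would then pay more than $0$, so $r^k$ would be valid, contrary to \eqref{eq:valid}. Hence he does not use $\exit$.

If $r^{k-1}\rhd r^k$, then $r^k$ is valid, and so is $r^{k+1}$ provided $r^k\rhd r^{k+1}$. Otherwise his best symbols are checks, and $r^{k+1}=o$ is valid. So the statement is preserved and the path is infinite.

\smallskip
\emph{Suppose $\Psi$ has a solution.} If some player uses $\exit$ with probability $1$, then $\exit$ is the only best symbol of his successor, who either uses it already or can switch to it. The same then holds for the third player, and the result is a Nash equilibrium. So in what follows we can assume that nobody uses $\exit$ with probability $1$.

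Start anywhere outside the Nash equilibria and let some player take a BR-step to a pure strategy. His successor now has a unique best phase, which he either has already or can adopt by a BR-step. The same then holds for the third player. From this point on the players can correct their phases in turn, and each mover can choose any distribution over his best symbols.

Let the next two movers each play $\exit$, the symbol $0$ or a check. One of these is best, since all symbols in $D$ pay the same. Unless $\exit$ was played, both are now read as $o$. As long as the last two distributions are related by $\rhd$, all symbols in $D$ are best for the mover. So the players can follow a sequence $o\rhd\dots\rhd r$ with $\chi(r)=0$. After that $\exit$ is a best symbol, and the next mover plays it.
\end{proof}

\begin{theorem}\label{thm:brwa}
Whether the mixed extension of an $n$ player game is in $\cls{BRWA}$ is undecidable for $n=3$ and $\Pi^1_1$-complete for each $n\ge4$.
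\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:brwa}, (F2) and (F3).

For the second one, take a tree $T$. Let $\mathcal I$ consist of the following closed intervals with rational endpoints: all rational points of $[0,1]$, and for each finite sequence outside $T$ the closure of the set of numbers in $[0,1]$ whose continued fraction begins with it. An irrational number is covered by $\mathcal I$ iff its continued fraction is not a branch of $T$. So $\mathcal I$ covers $[0,1]$ iff $T$ has no infinite branch.

By (F2) there is a system of degree at most two whose natural solutions satisfy $u_3>0$ and yield as $[u_1/u_3,u_2/u_3]$ exactly the intervals of $\mathcal I$. Add to it the inequalities $u_1\le zu_3\le u_2$. The resulting system is solvable iff $z$ is covered by $\mathcal I$.

The payoffs of the game given by Lemma~\ref{lem:brwa} are affine in $z$. So we can take $z$ to be the mixed strategy of a fourth player, who has two pure strategies and a constant payoff. He never moves. Hence the four player game is in $\cls{BRWA}$ iff every $z\in[0,1]$ is covered. The upper bound is Proposition~\ref{prop:upper}.
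\end{proof}

\section{Weakly acyclic games}
\label{sec:wa}

In the games constructed in this section each player has the pure strategies $0$ and $1$. We use one letter for a player and for his probability of playing $1$. We describe a game by giving each player a \bfe{gain}, which is a multiaffine polynomial in the other variables. His payoff is his own variable times his gain. So in an improvement step a variable with a positive gain is raised, or one with a negative gain is lowered, by an arbitrary amount.

\begin{theorem}\label{thm:gap}
There are $n_0\in\N$ and $\varepsilon>0$ with the following property. From $e$ one can compute a game $G_e$ with $n_0$ players, two pure strategies per player and rational payoffs bounded independently of $e$, such that in its mixed extension:
\begin{enumerate}
\item[(i)] if $M_e$ halts on the input $0$, then a finite improvement path starts at every joint strategy;
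\item[(ii)] otherwise no improvement path that starts at $(0,\dots,0)$ contains an $\varepsilon$-equilibrium.
\end{enumerate}
\end{theorem}

\subsection{A game that cannot come to rest}

Consider four players $\alpha,\beta,\gamma,\delta$. The last two jointly select one of the letters $a,b,c,d$, with the probabilities shown below. Let $V$ be the expected value of $V_s$, where $s$ is the selected letter.
\[
\begin{array}{c|c|c|c|c}
s&\text{probability}&V_s(\alpha,\beta)&V_s(1+5\beta,\beta)&\partial V_s/\partial\beta\\ \hline
a&(1-\gamma)(1-\delta)&8-7\alpha-16\beta&1-51\beta&-16\\
b&\gamma(1-\delta)&2+\beta-16(1-\alpha)&2+81\beta&1\\
c&\gamma\delta&5-\alpha-16(1-\beta)&11\beta-12&16\\
d&(1-\gamma)\delta&7-\beta-16\alpha&-9-81\beta&-1
\end{array}
\]
The gains of $\beta,\gamma,\delta$ are the partial derivatives of $V$, so these players maximize $V$. The gain $f$ of $\alpha$ is the expected value of $V_s(1+5\beta,\beta)$. Let $K$ be the set of joint strategies with $V\ge0$. It is compact and contains $(0,0,0,0)$. Note that $V\le8$ everywhere.

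\begin{lemma}\label{lem:osc}
No improvement step leaves $K$, and $K$ contains no Nash equilibrium. From every point of $K$ one can reach a point with $\alpha=0$, and also one with $\alpha=1$, by a bounded number of improvement steps to pure strategies.
\end{lemma}

\begin{proof}
The steps of $\beta,\gamma,\delta$ increase $V$. As a function of $\alpha$, $V$ is affine and takes the value $f$ at the point $1+5\beta\ge1$. Suppose $V\ge0$ at the current $\alpha$. If $f>0$, then $V\ge0$ on $[\alpha,1]$. If $f<0$, then $V$ is decreasing, so $V\ge0$ on $[0,\alpha]$. This proves the first statement.

Suppose that $K$ contains a Nash equilibrium. Regard $a,b,c,d$ as the consecutive corners of a square. We have $V_a+V_c<0$ and $V_b+V_d<0$, so some side of the square has two negative corners. If $\gamma$ and $\delta$ were both strictly between $0$ and $1$, their indifference would make $V$ a convex combination of the two corners of each side, which is impossible.

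So the letters of positive probability form either one corner, whose value is at least that of both its neighbours, or one side, whose corners have equal values. There are four cases for this set of letters.
\begin{itemize}
\item It is contained in $\{b,c\}$. Then $\beta=1$, so $V_b\le3<V_c$, and the set is $\{c\}$. Hence $f<0$ and $\alpha=0$. But then $V_d=6>5=V_c$.

\item It is contained in $\{a,d\}$. Then $\beta=0$, so $V_d<V_a$, and the set is $\{a\}$. Hence $f>0$ and $\alpha=1$. But then $V_b=2>1=V_a$.

\item It is $\{c,d\}$. Then $f<0$ and $\alpha=0$, so $V_c\le5<V_d$.

\item It is $\{a,b\}$. Then $f=(1-\gamma)(1-51\beta)+\gamma(2+81\beta)$. This is positive if $\beta=0$. If $\beta>0$, the gain of $\beta$ is nonnegative, so $\gamma\ge16(1-\gamma)$ and again $f>0$. Hence $\alpha=1$, so $V_a\le1<V_b$.
\end{itemize}
Each case yields a contradiction.

For the last statement, let $\beta,\gamma,\delta$ take BR-steps as long as they can. Since $V$ increases, this ends after fewer than $3^3$ steps. We are still in $K$, so $\alpha$ is not best responding and can move to $0$ or $1$. When we repeat the procedure, $\alpha$ moves to the other end.
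\end{proof}

\subsection{Lossy programs}

A \bfe{lossy program} has finitely many \bfe{registers}, with values in $[0,1]$, and a finite directed graph with a set $Q$ of nodes. There is a start node $q_0$ without incoming edges, and an accepting node $\acc$. Each node $q$ has a \bfe{test} $\tau_q$, which is an affine function of the registers that is at most $1$ on the unit cube. Unless we specify a test, it is the constant $1$. A node other than $q_0$ and $\acc$ may \bfe{release} a register. A node with the test $1$ that releases nothing is called \bfe{idle}.

A \bfe{run} begins at $q_0$ with arbitrary register values and uses the following steps:
\begin{itemize}
\item lower a register;
\item give any value to the register released by the current node;
\item follow an edge to a node whose test is strictly positive;
\item return to $q_0$.
\end{itemize}
We say that $(q,r)$ is \bfe{attainable} if some run arrives at the node $q$ with the register vector $r$. The program \bfe{accepts} if some run arrives at $\acc$.

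Inserting two idle nodes into each edge does not affect acceptance. So we can assume that
\begin{description}
\item[(P)] the graph has no cycle of length one or two, all successors of a releasing node are idle, and a predecessor of a releasing node has no other successor.
\end{description}

By (F4) we can fix a counter machine $U$ that behaves as follows. It starts with $e$ in counter $1$ and zero in the other counters, and simulates $M_e$ on the inputs $0,1,2,\dots$ in turn. It increments counter $0$ each time one of these computations halts, and does not otherwise use this counter.

\begin{lemma}\label{lem:program}
There is a lossy program, with tests that are rational affine functions of the registers and of two parameters $y,z\in[0,1]$, with the following property. For $y=2^{-e-1}$ it accepts iff $z>2^{-c-1}$ for some value $c$ taken by counter $0$ of $U$ on the input $e$. The parameter $z$ occurs only in the test of $\acc$.
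\end{lemma}

\begin{proof}
We use two registers $\ell_j$ and $u_j$ for each counter $j$, and an auxiliary register $w$. When counter $j$ has the value $c_j$ we shall maintain
\begin{equation}\label{eq:bounds}
\ell_j\le2^{-c_j-1},\qquad u_j\le1-2^{-c_j-1}.
\end{equation}

Let $F$ be a nondecreasing affine function of registers other than $\rho$. We write $\rho\leftarrow F$ for a node that releases $\rho$, followed by a node with the test $(F-\rho)/2$. A run that passes these nodes leaves $\rho$ below the earlier value of $F$, and any such value in $[0,1]$ can be chosen. To \emph{apply} an increasing affine function $F$ to $\rho$ means to execute $w\leftarrow F(\rho)$ and then $\rho\leftarrow w$.

After $q_0$ the program executes $\ell_1\leftarrow y$ and $u_1\leftarrow1-y$, and then $\ell_j\leftarrow1/2$ and $u_j\leftarrow1/2$ for the other counters. Then it goes to the first instruction of $U$. Each instruction has an idle entry node and is translated as follows.
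\begin{itemize}
\item To increment counter $j$, apply $t\mapsto t/2$ to $\ell_j$ and $t\mapsto(1+t)/2$ to $u_j$.
\item The branch for $c_j=0$ consists of the test $\ell_j-1/4$.
\item The branch for $c_j>0$ consists of the test $u_j-1/2$, after which we apply $t\mapsto2t$ to $\ell_j$ and $t\mapsto2t-1$ to $u_j$.
\end{itemize}
Each entry node also has an edge to $\acc$, whose test is $u_0+z-1$.

The initialization establishes \eqref{eq:bounds}, whatever the earlier register values were, and lowering a register preserves it. The functions we apply are increasing and map the bounds for the old counter value to those for the new one. Under \eqref{eq:bounds}, the inequality $\ell_j>1/4$ implies $c_j=0$, and $u_j>1/2$ implies $c_j>0$. So after its last return to $q_0$ a run follows the computation of $U$. It can enter $\acc$ only when $z>1-u_0\ge2^{-c_0-1}$.

Conversely, fix an initial part of the computation of $U$ after which $z>2^{-c_0-1}$. Follow it, and in each $\rho\leftarrow F$ choose any value in the interval $(F-\eta,F)$. As $\eta$ tends to $0$, the values chosen tend uniformly to the corresponding bounds in \eqref{eq:bounds}. These bounds lie in $(0,1)$, and at them the required branch tests and the test of $\acc$ are positive. So for small $\eta$ all such choices give accepting runs.
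\end{proof}

\subsection{From programs to games}

Take a lossy program that satisfies (P). The players of the associated game are $\alpha,\beta,\gamma,\delta$, the registers, one \bfe{token} $t_q$ for each node $q$, and one more player $h$.

For $q\ne q_0$, let $E_q$ be the probability that exactly one of the tokens other than $t_q$ plays $1$, and that it belongs to a predecessor of $q$. Let $E_{q_0}$ be the probability that no token other than $t_{q_0}$ plays $1$. Put $\theta=1/(2|Q|)$, and in the game replace $\tau_{q_0}$ by $2\alpha-1$.

The gain of $h$ is $9t_{\acc}-V$. The gain of each other player is $1-h$ times the following expression:
\begin{itemize}
\item for $\alpha,\beta,\gamma,\delta$, his gain in the four player game above;
\item for a token $t_q$, the expression $g_q=\tau_q-(1-E_q)/\theta$;
\item for a register $\rho$, the sum of the tokens of the nodes that release $\rho$, minus $1/2$.
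\end{itemize}
All gains are multiaffine and none depends on the variable of its own player.

\begin{lemma}\label{lem:token}
Suppose $g_q\ge0$. If $q=q_0$, then all other tokens are at most $\theta$. Otherwise $q$ has a predecessor $p$ with $t_p\ge1-\theta$, and all tokens other than $t_p$ and $t_q$ are at most $\theta$. If $g_q>0$, then in addition $\tau_q>0$.
\end{lemma}

\begin{proof}
The last statement holds because $E_q\le1$. Since $\tau_q\le1$, we have $E_q\ge1-\theta$. The event that defines $E_q$ contains no two outcomes that differ in a single token. Hence $E_q\le\max(t_s,1-t_s)$ for each $s\ne q$, and each such $t_s$ is within $\theta$ of $0$ or $1$. The outcome obtained by rounding these tokens has probability greater than $1-|Q|\theta=1/2$. So it belongs to the event.
\end{proof}

\begin{lemma}\label{lem:sound}
If the program does not accept, then $h=0$ and $V\ge0$ along every improvement path that starts at $(0,\dots,0)$.
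\end{lemma}

\begin{proof}
Let $r$ be the current vector of registers. We show that at each moment there are nodes $p$ and $q$, which either are both $q_0$ or form an edge from $p$ to $q$, such that
\begin{enumerate}
\item[(a)] all tokens other than $t_p$ and $t_q$ are at most $\theta$;
\item[(b)] $(q,r)$ is attainable;
\item[(c)] $(p,r)$ is attainable, unless $q$ is a releasing node.
\end{enumerate}
Initially we take $p=q=q_0$. Only the raising of a register or of a token can disturb these conditions.

Suppose that a register $\rho$ is raised, giving the vector $r'$. The tokens other than $t_p$ and $t_q$ add up to at most $1/2$, so $p$ or $q$ releases $\rho$. If $q$ does, then $(q,r')$ is attainable and (c) is void. If $p$ does, then $q$ is idle by (P). So $(p,r)$ is attainable, and hence so are $(p,r')$ and $(q,r')$.

Suppose that a token $t_{q'}$ is raised, and apply Lemma~\ref{lem:token}. If $q'=q_0$, we take $(q_0,q_0)$ as the new pair. Otherwise $\tau_{q'}(r)>0$, some predecessor $p'$ of $q'$ has $t_{p'}\ge1-\theta$, and the remaining tokens are at most $\theta$. By (a), $p'$ is $p$ or $q$. If $(p',r)$ is attainable, then so is $(q',r)$, and we take $(p',q')$ as the new pair. If it is not, then $p'=p$ and $q$ is a releasing node. By (P) we then have $q'=q$, and we keep the old pair.

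In particular, when $t_{q'}$ is raised, $(q',r)$ is attainable. So $t_{\acc}$ remains $0$. By Lemma~\ref{lem:osc}, $V$ remains nonnegative. Hence the gain of $h$ is never positive.
\end{proof}

\begin{lemma}\label{lem:complete}
If the program accepts, then a finite improvement path starts at every joint strategy.
\end{lemma}

\begin{proof}
A joint strategy in which $h=1$ and the gain of $h$ is nonnegative is a Nash equilibrium. If $h=1$ and this gain is negative, we lower $h$ to $0$. So we can assume that $h<1$, and it suffices to make the gain of $h$ positive without moving $h$. It is positive if $V<0$, so assume $V\ge0$.

By Lemma~\ref{lem:osc} we can bring $\alpha$ to $0$. Then $g_{q_0}<0$ and we can bring $t_{q_0}$ to $0$.

Next we clear the other tokens. Suppose that some token $t_q$ is positive, but no positive token has a negative gain. By Lemma~\ref{lem:token}, $q$ has a predecessor $p$ with $t_p\ge1-\theta$, and all tokens other than $t_p$ and $t_q$ are at most $\theta$. We have $p\ne q_0$ and $g_p\ge0$, so $p$ also has a predecessor whose token is at least $1-\theta$. This can only be $q$, contrary to (P). So we can lower the tokens to $0$ one after another.

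Now we bring $\alpha$ to $1$ and raise $t_{q_0}$ to $1$. Then we follow an accepting run that does not return to $q_0$. If its initial register values matter, they can be provided by releasing all registers at the start; the program of Lemma~\ref{lem:program}, which is the only one we use, accepts from all initial values or from none, and we state the lemma for programs with this property.

To follow an edge from $p$ to $q$, we raise $t_q$ to $1$, which is possible because $E_q=1$ and $\tau_q>0$. Then $E_p=0$ by (P), so we can lower $t_p$ to $0$. A register that the current node does not release can be lowered at will. A released register is raised to $1$, and it is lowered to the required value at the idle node that follows. Eventually $t_{\acc}=1$, and the gain of $h$ is $9-V>0$.
\end{proof}

As its proof indicates, Lemma~\ref{lem:complete} is asserted only for programs whose acceptance does not depend on the initial register values. The program of Lemma~\ref{lem:program} is of this kind, since it assigns each register before reading it.

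\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $G(y,z)$ be the game associated with the program of Lemma~\ref{lem:program}. Its number $n_0$ of players does not depend on $y$ and $z$, and its payoffs are uniformly bounded. Put $G_e=G(2^{-e-1},1/2)$. For these parameters the program accepts iff counter $0$ of $U$ reaches the value $1$, that is, iff $M_e$ halts on the input $0$.

So $(i)$ follows from Lemma~\ref{lem:complete}. The compact set $K$ contains no Nash equilibrium of the four player game, so for some $\varepsilon>0$ it contains no $\varepsilon$-equilibrium of that game. Hence $(ii)$ follows from Lemma~\ref{lem:sound}.
\end{proof}

\subsection{The degree of weak acyclicity}

Weak acyclicity quantifies over all real starting points, just as $\cls{BRWA}$ does. Nevertheless it is arithmetical, because improvement steps survive small perturbations.

\begin{theorem}\label{thm:wa}
Deciding whether the mixed extension of a finite game is weakly acyclic is $\Pi^0_2$-complete. This remains so for games with $n_0+1$ players who have two pure strategies each.
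\end{theorem}

\begin{proof}
For hardness, take $G(2^{-e-1},z)$ and turn $z$ into a player with the gain $0$. Multiply all gains except that of $t_{\acc}$ by $z$. They remain multiaffine, since $z$ occurred only in the gain of $t_{\acc}$.

Player $z$ never moves. If $z=0$, a Nash equilibrium is reached by at most one step of $t_{\acc}$. If $z>0$, the improvement steps are those of $G(2^{-e-1},z)$. So by Lemmas~\ref{lem:osc}, \ref{lem:sound} and~\ref{lem:complete} the new game is weakly acyclic iff the program accepts for every $z>0$. By Lemma~\ref{lem:program} this holds iff counter $0$ of $U$ is unbounded, that is, iff $M_e$ halts on all inputs. Now use (F3).

For the upper bound, take any finite game. Let $W_L$ be the set of joint strategies from which a Nash equilibrium can be reached in at most $L$ improvement steps. For $I\subseteq N$ define two subsets of $X\times X$. A pair $(x,x')$ is in $O_{I,L}$ if $(x'_I,x_{-I})$ can be reached from $x$ in at most $L$ steps, in which exactly the players of $I$ move. It is in $A_I$ if $(x'_I,x_{-I})$ is a Nash equilibrium. Then $W_L$ is the union over $I$ of the projections of $O_{I,L}\cap A_I$ to the first component.

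The set $O_{I,L}$ is open in $X\times X$. Indeed, the strict inequalities persist when we perturb $x$ and the last strategy chosen by each mover.

Compute a cylindrical decomposition adapted to $X\times X$ and to all the sets $A_I$, with the coordinates of $x$ first. It does not depend on $L$, and it induces a partition of $X$ into finitely many locally closed cells. Each cell above such a cell $C$ is built from graphs of continuous functions and bands between them, so its projection onto $C$ is an open map. Therefore $W_L\cap C$ is open in $C$.

Let $C_m$ be the set of points of $C$ whose distance from $\overline C\setminus C$ is at least $1/m$. These sets are compact and semialgebraic, and their union is $C$. The sets $W_L$ increase with $L$. So by compactness the game is weakly acyclic iff for all $C$ and $m$ there is an $L$ with $C_m\subseteq W_L$. By (F1) this inclusion is decidable.
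\end{proof}

\section{Potentials and bounds}
\label{sec:bounds}

In pure strategies, \cite{AS15} characterizes the finite games that respect a scheduler by means of a potential. It also bounds the length of a shortest finite improvement path by $k^n$, when each of the $n$ players has at most $k$ strategies. Neither result has an effective counterpart in mixed strategies.

\begin{corollary}
For $\cls{WA}$ and for each of the six classes from $\cls{FBRP}$ to $\cls{BRWA}$, there is no algorithmically checkable system of finite certificates for the membership of mixed extensions, and none for their non-membership.
\end{corollary}

\begin{proof}
A set that is $\Pi^0_2$-complete or $\Pi^1_1$-complete is not recursively enumerable, and neither is its complement.
\end{proof}

\begin{corollary}
Consider the games with $n_0$ players, two pure strategies per player and rational payoffs whose mixed extension is weakly acyclic. No computable function of the payoff table bounds the number of improvement steps needed to reach an $\varepsilon$-equilibrium from $(0,\dots,0)$.
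\end{corollary}

\begin{proof}
Given such a function, we could evaluate it at $G_e$ and use (F1) to check whether that many steps suffice. By Theorem~\ref{thm:gap} this would decide whether $M_e$ halts on the input $0$.
\end{proof}

Theorem~\ref{thm:gap} also has consequences for finite games and for uncoordinated play. Let $G^{[m]}$ be the finite game obtained from the mixed extension of $G$ by allowing only probabilities that are multiples of $1/m$. Further, consider the following version of the better-reply dynamics of \cite{FM01}. In each round a player chosen uniformly at random draws one of three candidates with equal probabilities: $0$, $1$, or a uniformly random point of $[0,1]$. He adopts the candidate if it is a better response.

\begin{corollary}
For games $G$ with $n_0$ players and two pure strategies per player, each of the following is undecidable:
\begin{enumerate}
\item[(i)] whether $G^{[m]}$ is weakly acyclic for some $m$;
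\item[(ii)] whether the better-reply dynamics almost surely reaches a Nash equilibrium from every joint strategy.
\end{enumerate}
\end{corollary}

\begin{proof}
The game $G^{[m]}$ contains all pure strategies, so its Nash equilibria are Nash equilibria of the mixed extension. Hence if $M_e$ does not halt on the input $0$, then $G_e$ has neither property.

Suppose it halts. Apply the proof of Lemma~\ref{lem:complete} to the runs described at the end of the proof of Lemma~\ref{lem:program}. The length of the resulting paths is bounded independently of the starting point. Each of their steps is either to a pure strategy or to an arbitrary point of an interval of a fixed length $\eta>0$.

So such a path exists in $G_e^{[m]}$ as soon as $m>1/\eta$. Also, from every joint strategy the dynamics follows such a path with a probability that is bounded away from $0$. Hence it almost surely does so eventually.
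\end{proof}

Table~\ref{tab:summary} collects the results. The number $n_0$ depends on the machine $U$, and we made no attempt to keep it small. We leave open the least number of players for which weak acyclicity is undecidable, and the exact degree of $\cls{BRWA}$ for three players.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
classes&two strategies each&three players&all finite games\\
\hline
$\cls{FIP},\dots,\cls{Sched}$&trivial&trivial&trivial\\
$\cls{FBRP},\dots,\BR{Sched}$&decidable&$\Pi^1_1$-complete&$\Pi^1_1$-complete\\
$\cls{BRWA}$&decidable&undecidable&$\Pi^1_1$-complete\\
$\cls{WA}$&$\Pi^0_2$-complete&in $\Pi^0_2$&$\Pi^0_2$-complete\\
\hline
\end{tabular}
\caption{Complexity of classifying a mixed extension}
\label{tab:summary}
\end{table}

\end{document}
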